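# Two guesses suffice: near Cramér–Rao accuracy in TDoA localization for every array and every known noise level

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cramér–Rao lower bound; List estimation; Non-convex optimization; Source localization; Threshold effect; Time difference of arrival

## Abstract

Time-Difference-of-Arrival (TDoA) estimators are judged against the Cramér–Rao Lower Bound (CRLB). Existing proofs that this bound is attained need a non-degenerate geometry, together with small noise or many measurements. We obtain a guarantee without these restrictions by returning two positions. Consider any array of $N$ sensors in $\mathbb R^n$, any source not located at a sensor, and i.i.d. Gaussian arrival-time noise of any known variance. With any prescribed probability, one of the two ends of the likelihood region is within $O(\sqrt{\log M})$ times the CRLB of the source. Here $M$ is the smaller of $N$ and the logarithmic spread of the array, and the implied constant depends only on $n$ and on the probability. We prove that one guess admits no such guarantee, that no fixed number of guesses improves the worst-case order $\sqrt{\log M}$, and that two guesses cannot achieve it in mean square. For arbitrary noise with a known norm bound, two guesses come within a factor $105\sqrt n$ of the first-order worst-case error, and are computed by $2(n+1)N$ small second-order cone programs.

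## 1. Introduction

In TDoA source localization, synchronized sensors record the arrival times of a signal whose emission time is unknown, and the position of the emitter is sought. The same equations govern passive radar, microphone arrays and satellite positioning.

Gur, Amar and Sabach [1] developed T-NAM, a solver whose bounded runs converge to critical points of the TDoA least squares (LS) function. The distance of the output from the source is assessed there, as is customary, by simulations against the CRLB. This bound is computed from the linearization of the model at the source. When the noise is large, the source is far, or the array is nearly flat, actual errors can exceed it by orders of magnitude. This is the threshold effect.

We ask how much of the accuracy promised by the linearization can be delivered without any restriction on the geometry or on the size of the noise. With one estimate, no multiple of the CRLB can be guaranteed. With two, the loss is at most of order $\sqrt{\log N}$ in fixed dimension and at fixed confidence, and this order is optimal.

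The rest of Section 1 gives the formulation, the earlier work and our results. Sections 2 and 3 develop the estimator, and Section 4 proves its accuracy. Section 5 proves the lower bounds, and Section 6 concludes.

### 1.1. Problem formulation

Let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^n$ be distinct sensors, where $n,N\ge2$. We normalize the propagation speed to one. A source at $\mathbf s$ that emits at time $T_s$ produces the arrival times
$$t_i=\|\mathbf s-\mathbf p_i\|+T_s+\epsilon_i,\qquad i=1,\dots,N. \tag{1}$$
Following [1], the reference is the sensor with the earliest arrival. We label it $1$, so that $d_i\equiv t_i-t_1\ge0$. The LS problem is
$$\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x)\equiv\frac12\sum_{i=2}^N\big(\|\mathbf x-\mathbf p_i\|-\|\mathbf x-\mathbf p_1\|-d_i\big)^2. \tag{LS}$$
If $\boldsymbol\epsilon\sim\mathrm{Normal}(\mathbf 0,\sigma^2\mathbf I_N)$, the maximum likelihood problem is
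$$\min_{\mathbf x\in\mathbb R^n,\,T\in\mathbb R}\ G(\mathbf x,T)\equiv\sum_{i=1}^N\big(\|\mathbf x-\mathbf p_i\|+T-t_i\big)^2. \tag{ML}$$
We do not assume that either problem has a minimizer.

For a point $\mathbf s$ that is not a sensor, put $\mathbf u_i=(\mathbf s-\mathbf p_i)/\|\mathbf s-\mathbf p_i\|$. Let $\mathbf J(\mathbf s)$ have the rows $(\mathbf u_i-\bar{\mathbf u})^T$, where $\bar{\mathbf u}$ is the average of the $\mathbf u_i$. Let $\mathbf J_1(\mathbf s)$ have the rows $(\mathbf u_i-\mathbf u_1)^T$. Define
$$\frac1{\kappa(\mathbf s)}=\min_{\|\mathbf v\|=1}\|\mathbf J(\mathbf s)\mathbf v\|,\qquad \frac1{\kappa_1(\mathbf s)}=\min_{\|\mathbf v\|=1}\|\mathbf J_1(\mathbf s)\mathbf v\|.$$
To first order, an error of norm $\delta$ in the differences $d_i$ moves the LS solution by $\kappa_1(\mathbf s)\delta$ in the worst case. Notice also that
$$\|\mathbf J(\mathbf s)\mathbf v\|=\min_{\tau\in\mathbb R}\big\|(\mathbf u_i^T\mathbf v+\tau)_{i=1}^N\big\|. \tag{2}$$

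Under Gaussian noise, the Fisher information for the position is $\mathbf J^T\mathbf J/\sigma^2$. As in [1], we express the CRLB as a length:
$$\mathrm{CRLB}(\mathbf s)\equiv\sigma\sqrt{\operatorname{trace}\big((\mathbf J^T\mathbf J)^{-1}\big)},\qquad \sigma\kappa(\mathbf s)\le\mathrm{CRLB}(\mathbf s)\le\sqrt n\,\sigma\kappa(\mathbf s). \tag{3}$$
These quantities are $+\infty$ when the Jacobians have rank less than $n$.

Finally, the *spread* $\Delta$ of the array is the ratio of the largest to the smallest distance between two sensors, and
$$M\equiv\min\{N,\ \log_2(4\Delta)\}\ge2 .$$

### 1.2. Existing works

#### 1.2.1. Direct solvers

SOLVIT [2] and T-NAM [1] work on the unsquared residuals. Their guarantees concern criticality and give no bound on the localization error. Liu, Pun and So [3] bound the error of the maximum likelihood estimate and prove local strong convexity, under assumptions that limit the noise.

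#### 1.2.2. Squaring the measurements

Squaring makes the equations linear in the position and in one additional variable [4]. Chan and Ho [5] use this to build an estimator that attains the CRLB to first order in the noise. Zeng et al. [6] allow any noise variance and attain the CRLB as the number of measurements tends to infinity, provided that the limiting sensor distribution is not carried by a quadric. These results have the sharp constant one, but they are limits taken for a fixed non-degenerate geometry.

#### 1.2.3. Ambiguity and threshold effects

Without noise, the problem reduces to a quadratic equation [7], and both roots may be valid [8]. Boutin and Kemper [9] prove that there are at most two exact solutions when the sensors do not lie in a hyperplane. In [10] they describe the quadrics of solutions that arise in under-determined cases. These noise-free results are the closest in spirit to ours. The noisy model with three sensors in the plane is analyzed in [11].

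Threshold effects are usually studied through lower bounds, such as those of Barankin [12] and of Ziv and Zakai [13]. Bounding zones for positioning under interval errors are computed in [14]. Estimators that return a list and are scored by its best entry are studied, in a Bayesian setting, in [15]. We know of no earlier TDoA error bound in terms of the CRLB that is uniform over arrays, sources and noise levels.

### 1.3. Our contributions

Our estimator forms a set of positions and emission times that fit the data, and returns its two *ends*. It requires the noise level as an input.

1. For noise of norm at most $\delta$ in the differences, one of two guesses is within $105\sqrt n\,\kappa_1(\mathbf s)\delta$ of the source (Theorem 1). The guesses are computed by second-order cone programs (SOCPs) whose size is independent of $N$.
2. For i.i.d. Gaussian noise, fixed $n$ and fixed confidence, one of two guesses is within $O(\sqrt{\log M})\cdot\mathrm{CRLB}(\mathbf s)$ of the source (Theorem 2). When the spread is polynomial in $N$, the factor is $O(\sqrt{\log\log N})$.
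3. The second guess and the worst-case order $\sqrt{\log M}$ are both necessary. Two guesses cannot give the same guarantee in mean square (Theorem 3).

Our constants are large, so the results do not replace the sharp asymptotics of [5,6] where those apply. Table 1 summarizes the comparison.

**Table 1.** Selected guarantees.

| Work | Conclusion | Noise | Geometry |
|---|---|---|---|
| [1] | critical point, for bounded runs | any | not collinear |
| [5] | CRLB to first order | small | non-degenerate |
| [6] | CRLB as $N\to\infty$ | Gaussian | not on a quadric |
| [9] | at most two solutions | none | not in a hyperplane |
| Theorem 1 | two guesses, $105\sqrt n\,\kappa_1\delta$ | any known bound $\delta$ | any |
| Theorem 2 | two guesses, $O(\sqrt{\log M})\,\mathrm{CRLB}$ in probability | Gaussian, any known $\sigma$ | any |

## 2. The two-ends rule for TDoA

An *event* is a triple $X=(\mathbf x,\xi,T)$ consisting of a position $\mathbf x\in\mathbb R^n$, a height $\xi\ge0$ and an emission time $T$. Its predicted arrival times are
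$$\mu_i(X)=\sqrt{\|\mathbf x-\mathbf p_i\|^2+\xi^2}+T,\qquad i=1,\dots,N .$$
The event is *physical* if $\xi=0$, and we then write $G(X)=\|\boldsymbol\mu(X)-\mathbf t\|^2$. An additional coordinate was used for range measurements in [16]. Here it only serves to describe the points of the relaxation in Section 3.

**Algorithm 1 (Two ends).**

1. **Input:** a non-empty closed set $\mathcal K$ of events on which $\boldsymbol\mu$ is bounded.
2. If $\mathcal K$ is bounded, select among the $n+1$ functions $x_1,\dots,x_n,4T$ one whose maximum minus minimum over $\mathcal K$ is largest. Let $Y$ and $Z$ be a minimizer and a maximizer of this function over $\mathcal K$.
3. If $\mathcal K$ is unbounded, let $Y=Z$ be a maximizer of $T$ over $\mathcal K$.
4. **Output:** the positions $\mathbf y$ and $\mathbf z$ of $Y$ and $Z$.

Since $\mu_1$ is bounded on $\mathcal K$, we have
$$T=-\sqrt{\|\mathbf x-\mathbf p_1\|^2+\xi^2}+O(1)\quad\text{on }\mathcal K. \tag{4}$$
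Hence the super-level sets of $T$ in $\mathcal K$ are compact, and step 3 is well-defined. All our results hold however ties are broken.

## 3. A convex implementation for Problem (LS)

In this section we place the origin at $\mathbf p_1$. Like other relaxations (see, e.g., [17]), ours replaces $\rho=\|\mathbf x\|$ by $\rho\ge\|\mathbf x\|$. We identify such a pair $(\mathbf x,\rho)$ with the event
$$X=\big(\mathbf x,\ \sqrt{\rho^2-\|\mathbf x\|^2},\ t_1-\rho\big),$$
which satisfies $\mu_1(X)=t_1$. For $i\ge2$, define
$$\ell_i(\mathbf x,\rho)=\|\mathbf p_i\|^2-d_i^2-2\mathbf p_i^T\mathbf x-2d_i\rho,\qquad a_i=\|\mathbf p_i\|+d_i>0 .$$
Relabel the sensors so that $a_2\le\dots\le a_N$, and put $a_1=0$ and $a_{N+1}=\infty$. Given $\delta>0$, let $\mathcal K_j$, $j=1,\dots,N$, be the set of pairs satisfying
$$\|\mathbf x\|\le\rho,\quad a_j\le\rho\le a_{j+1},\quad \big\|(\ell_i)_{2\le i\le j}\big\|\le3\delta\rho,\quad \big\|(\ell_i/a_i)_{i>j}\big\|\le3\delta. \tag{5}$$
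Each $\mathcal K_j$ is closed and convex in $(\mathbf x,\rho)$. We denote their union by $\mathcal K(\mathbf t,\delta)$.

**Lemma 1.** *Let $X$ be the event of a pair with $\|\mathbf x\|\le\rho$. If $\|\boldsymbol\mu(X)-\mathbf t\|\le\delta$, then $X\in\mathcal K(\mathbf t,\delta)$. If $X\in\mathcal K(\mathbf t,\delta)$, then $\|\boldsymbol\mu(X)-\mathbf t\|\le3\sqrt2\,\delta$.*

**Proof.** Let $r_i=\mu_i(X)-T$, so that $r_i^2=\rho^2-2\mathbf p_i^T\mathbf x+\|\mathbf p_i\|^2$. Then
$$\ell_i=r_i^2-(\rho+d_i)^2=(\mu_i(X)-t_i)(r_i+\rho+d_i).$$
The triangle inequality in $\mathbb R^{n+1}$ gives $\|\mathbf p_i\|-\rho\le r_i\le\|\mathbf p_i\|+\rho$. Since $d_i\ge0$, it follows that
$$\max\{\rho,a_i\}\le r_i+\rho+d_i\le3\max\{\rho,a_i\}.$$
Thus $|\ell_i|/\max\{\rho,a_i\}$ lies between $|\mu_i(X)-t_i|$ and $3|\mu_i(X)-t_i|$. Both claims now follow from (5). □

The first-arrival reference of [1] is what makes this comparison uniform over all arrays and all data.

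**Algorithm 2 (Two ends for Problem (LS)).**

1. **Input:** the sensors, the arrival times and $\delta>0$.
2. For each $j$, minimize and maximize each of $x_1,\dots,x_n,\rho$ subject to (5), discarding the empty sets $\mathcal K_j$.
3. **Output:** the result of Algorithm 1 for $\mathcal K(\mathbf t,\delta)$, which is determined by step 2.

**Remark 1.** Step 2 consists of $2(n+1)N$ SOCPs in $n+1$ variables. The squares of the last two norms in (5) are quadratic forms in $(\mathbf x,\rho,1)$, and their matrices are obtained for all $j$ by cumulative sums. After factoring these matrices, each SOCP has a size that depends only on $n$. For fixed $n$, the work is therefore one sort, $O(N)$ arithmetic operations and $O(N)$ problems of constant size.

## 4. Global accuracy of the two-ends rule

We now state the two main results. The first is deterministic.

**Theorem 1.** *Consider any array, any arrival times and any $\delta>0$. Let $\mathbf s$ be any point, other than a sensor, with $F(\mathbf s)\le\delta^2/2$. Then the output of Algorithm 2 satisfies*
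$$\min\{\|\mathbf y-\mathbf s\|,\|\mathbf z-\mathbf s\|\}\le105\sqrt n\,\kappa_1(\mathbf s)\,\delta .$$
*The condition on $F$ holds at the source whenever $\sum_{i\ge2}(\epsilon_i-\epsilon_1)^2\le\delta^2$.*

For the second result, let $\alpha\in(0,1)$ and set
$$\gamma=C_0\sqrt{n\log(nM)}+\sqrt{2\log(1/\alpha)},$$
where $C_0\ge1$ is the absolute constant obtained in Appendix B. The *likelihood region* is
$$\mathcal L=\{X\text{ physical}:\ G(X)\le\inf G+\sigma^2\gamma^2\}.$$

**Theorem 2.** *Consider any array, any source $\mathbf s$ that is not a sensor, and $\boldsymbol\epsilon\sim\mathrm{Normal}(\mathbf 0,\sigma^2\mathbf I_N)$ with any known $\sigma>0$.*

*(i) With probability at least $1-\alpha$, the output of Algorithm 1 for $\mathcal L$ satisfies*
$$\min\{\|\mathbf y-\mathbf s\|,\|\mathbf z-\mathbf s\|\}\le97\sqrt n\,\gamma\cdot\mathrm{CRLB}(\mathbf s).$$

*(ii) For fixed $n$, two guesses that satisfy this bound with a larger absolute constant, with probability at least $1-2\alpha$, can be computed in time polynomial in $N$. Here arithmetic operations, roots of polynomials of bounded degree and SOCPs of constant size have unit cost.*

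**Remark 2.**

(i) The same two points serve every $\mathbf s$ in Theorem 1. The theorem therefore also locates all the low critical points, other than sensors, to which a solver such as T-NAM may converge.

(ii) Theorem 1 is optimal up to its constant. Take exact data from a point $\mathbf s$ with $\kappa_1(\mathbf s)<\infty$. As $\delta\to0$, the set $\{F\le\delta^2/2\}$ contains a segment through $\mathbf s$ of length $(2-o(1))\kappa_1(\mathbf s)\delta$. Any two guesses miss some point of this segment by at least a quarter of its length.

The key to both theorems is the following inequality, which holds sensor by sensor. It says that if the source is far from both ends, then some direction is poorly observed by the linearized model. Its proof is given in Appendix A.

**Lemma 2 (Three-point inequality).** *Choose the origins of space and time so that $S=(\mathbf s,0,T_s)=(\mathbf 0,0,0)$, where $\mathbf s$ is not a sensor. Let $Y=(\mathbf y,\xi_Y,\theta_Y)$ and $Z=(\mathbf z,\xi_Z,\theta_Z)$ be events. Suppose that one of the functions $x_1,\dots,x_n,4T$, denoted by $\varphi$, satisfies $\varphi(Y)\varphi(Z)\le0$ and*
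$$D\equiv|\varphi(Y)|+|\varphi(Z)|\ge\max\{\|\mathbf y\|_\infty,\|\mathbf z\|_\infty,4|\theta_Y|,4|\theta_Z|\}.$$
*Suppose also that $h\equiv\min\{\|(\mathbf y,\theta_Y)\|_\infty,\|(\mathbf z,\theta_Z)\|_\infty\}>0$. Then there exists $(\mathbf v,\tau)$ with $\max\{\|\mathbf v\|,|\tau|\}=1$ such that, for all $i$,*
$$h\,|\mathbf u_i^T\mathbf v+\tau|\le14\max\{|\mu_i(Y)-\mu_i(S)|,\ |\mu_i(Z)-\mu_i(S)|\}. \tag{6}$$

**Proposition 1 (The source is near an end).** *Let $\mathcal K$ be a closed set of events that contains a physical event $S$ whose position $\mathbf s$ is not a sensor. Suppose that $\|\boldsymbol\mu(X)-\boldsymbol\mu(S)\|\le R$ on $\mathcal K$, where $R>0$. Then the output of Algorithm 1 satisfies*
$$\min\{\|\mathbf y-\mathbf s\|,\|\mathbf z-\mathbf s\|\}\le40\sqrt n\,\kappa(\mathbf s)R .$$
*If $\mu_1$ is constant on $\mathcal K$, the right-hand side can be replaced by $20\sqrt n\,\kappa_1(\mathbf s)R$.*

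**Proof.** Translate so that $S=(\mathbf 0,0,0)$. We first bound $h$ for any pair $Y,Z\in\mathcal K$ that satisfies the hypotheses of Lemma 2.

Put $\mathbf b=(\mathbf u_i^T\mathbf v+\tau)_i$. By (6),
$$h\|\mathbf b\|\le14\sqrt2\,R\le20R .$$
We may assume that $\kappa$ and $\kappa_1$ are finite. By (2), $\|\mathbf v\|\le\kappa\|\mathbf b\|$ and $\kappa\ge1/\sqrt N$. Hence
$$|\tau|\le\|\mathbf v\|+\|\mathbf b\|/\sqrt N\le2\kappa\|\mathbf b\| .$$
It follows that $1\le2\kappa\|\mathbf b\|$, and so $h\le40\kappa R$.

If $\mu_1$ is constant on $\mathcal K$, then (6) gives $\tau=-\mathbf u_1^T\mathbf v$. In this case $\|\mathbf v\|=1$ and $\mathbf b=\mathbf J_1\mathbf v$, so $h\le20\kappa_1R$.

Suppose that $\mathcal K$ is bounded. Since $S\in\mathcal K$, the pair chosen by Algorithm 1 satisfies the hypotheses on $\varphi$. One of its two positions has norm at most $\sqrt n\,h$, and the result follows (the case $h=0$ is trivial).

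Suppose that $\mathcal K$ is unbounded, and let $Z$ be the chosen maximizer of $T$, so that $\theta_Z\ge0$. By (4), there are events $Y\in\mathcal K$ with $\theta_Y\to-\infty$ and $\|\mathbf y\|\le|\theta_Y|+O(1)$. For $|\theta_Y|$ large, the hypotheses on $\varphi$ hold with $\varphi=4T$, and $h=\|(\mathbf z,\theta_Z)\|_\infty$. Hence $\|\mathbf z\|\le\sqrt n\,h$, and the result follows again. □

A Gaussian noise vector has norm about $\sigma\sqrt N$. The next result shows that only a much smaller part of it can be mistaken for a displacement of the source. Its proof is given in Appendix B.

**Proposition 2 (Uniform noise bound).** *In the setting of Theorem 2, let $S=(\mathbf s,0,T_s)$. With probability at least $1-\alpha$, every physical event $X$ satisfies*
$$\big|\boldsymbol\epsilon^T(\boldsymbol\mu(X)-\boldsymbol\mu(S))\big|\le\sigma\gamma\,\|\boldsymbol\mu(X)-\boldsymbol\mu(S)\|. \tag{7}$$

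**Proof of Theorem 1.** Let $S$ be the physical event with position $\mathbf s$ and $\mu_1(S)=t_1$. Then $\|\boldsymbol\mu(S)-\mathbf t\|=\sqrt{2F(\mathbf s)}\le\delta$. By Lemma 1, $S\in\mathcal K(\mathbf t,\delta)$, and Proposition 1 applies with $R=(1+3\sqrt2)\delta$ and with $\mu_1$ constant. Finally, $20(1+3\sqrt2)<105$. □

**Proof of Theorem 2.** Assume that (7) holds. For a physical event $X$, write $\mathbf g=\boldsymbol\mu(X)-\boldsymbol\mu(S)$. Then
$$G(X)-G(S)=\|\mathbf g\|^2-2\boldsymbol\epsilon^T\mathbf g\ge\|\mathbf g\|^2-2\sigma\gamma\|\mathbf g\|\ge-\sigma^2\gamma^2. \tag{8}$$
Hence $S\in\mathcal L$. Moreover, every $X\in\mathcal L$ satisfies $G(X)-G(S)\le\sigma^2\gamma^2$, so (8) gives $\|\mathbf g\|\le(1+\sqrt2)\sigma\gamma$. Item (i) now follows from Proposition 1 and (3), since $40(1+\sqrt2)<97$. Item (ii) is proved in Appendix C. □

## 5. Lower bounds

In this section, an estimator may be randomized and may depend on the array and on $\sigma$. Its *error* is the distance from the source to its nearest guess. The noise is $\mathrm{Normal}(\mathbf 0,\sigma^2\mathbf I_N)$, and choosing a source includes choosing its emission time.

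**Theorem 3.**

*(i) (One guess is not enough.) Let $N\ge n+1$, $A>0$ and $0<\alpha<1/2$. There exist $\sigma>0$ and a non-empty open set of arrays on which every one-guess estimator has, for some source $\mathbf s$, an error larger than $A\cdot\mathrm{CRLB}(\mathbf s)$ with probability larger than $\alpha$.*

*(ii) (The logarithm is necessary.) For each $n\ge2$ there exist $c,C>0$ with the following property. For every large integer $\bar M$, there exist $\sigma>0$ and an array with $N\le\bar M$ and $\log_2(4\Delta)\le\bar M$ on which every estimator with at most $\bar M^{1/4}$ guesses has, for some source $\mathbf s$,*
$$\mathbb P\Big(\text{error}>c\sqrt{\log\bar M}\cdot\mathrm{CRLB}(\mathbf s)\Big)\ge1-C\bar M^{-1/8}.$$

*(iii) (No mean square version.) For every $A>0$ there exist $\sigma>0$ and three sensors in the plane for which every two-guess estimator has, for some source $\mathbf s$, a root mean square error larger than $A\cdot\mathrm{CRLB}(\mathbf s)$.*

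Fix the dimension, the confidence and any number of guesses that is at least two. By Theorems 2 and 3(ii), the optimal worst-case factor is $\Theta(\sqrt{\log N})$ over arrays with at most $N$ sensors. Over arrays of spread at most $\Delta$, it is $\Theta(\sqrt{\log\log\Delta})$.

The proof uses two tools. The first is a change of measure that is standard in adaptive estimation (cf. [18]). If $\mathbb P$ and $\mathbb P'$ correspond to mean arrival times $\boldsymbol\mu$ and $\boldsymbol\mu'$, the Cauchy–Schwarz inequality gives, for any measurable set $E$,
$$\mathbb P(E)\le\exp\big(\|\boldsymbol\mu-\boldsymbol\mu'\|^2/(2\sigma^2)\big)\sqrt{\mathbb P'(E)}. \tag{9}$$
The second bounds $\kappa$ when some sensors are seen within a narrow cone.

**Lemma 3.** *Let $\mathbf b_1,\dots,\mathbf b_k\in\mathbb R^{n-1}$ be such that the vectors $(1,\|\mathbf b_i\|^2,\mathbf b_i)$ span $\mathbb R^{n+1}$. There exist $C,\nu_0>0$, depending only on these vectors, with the following property. If $0<\nu\le\nu_0$ and the directions from the sensors to $\mathbf s$ include those of all the vectors $(1,\nu\mathbf b_i)$, then $\kappa(\mathbf s)\le C\nu^{-2}$.*

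**Proof.** Write $\mathbf v=(v_0,\mathbf v')$. For the indicated directions,
$$\mathbf u_i^T\mathbf v+\tau=(\tau+v_0)+\big(-\tfrac12\|\mathbf b_i\|^2+O(\nu^2)\big)\,\nu^2v_0+\big(\mathbf b_i+O(\nu^2)\big)^T\nu\mathbf v' .$$
The matrix acting on $(\tau+v_0,\nu^2v_0,\nu\mathbf v')$ tends to a matrix of full column rank as $\nu\to0$. For small $\nu$, the norm of these $k$ entries is therefore at least $\nu^2\|\mathbf v\|/C$. The claim follows from (2). □

**Proof of Theorem 3.** *(i)* Place the sensors in the hyperplane $x_n=0$, and let $\mathbf s^\pm=(0,\dots,0,\pm1)$, with equal emission times. The directions from this hyperplane to $\mathbf s^+$ fill an open hemisphere. We may therefore choose the sensors so that $n+1$ of these directions are affinely independent. Then $\kappa(\mathbf s^\pm)<\infty$, and we choose $\sigma$ so that $A\cdot\mathrm{CRLB}(\mathbf s^\pm)<1$.

The two sources give the same distribution of the data. For all nearby arrays, the last inequality persists and the two distributions have total variation distance less than $1-2\alpha$. A single guess cannot be at distance less than $1$ from both sources. Hence the two success probabilities sum to less than $2-2\alpha$, which proves the claim.

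*(ii)* Let $H=\lfloor(\bar M-4)/n\rfloor$, and let $\mathbf e_1,\dots,\mathbf e_{n-1}$ be the standard basis of $\mathbb R^{n-1}$. For $1\le i,j\le H$ and $1\le l\le n-1$, define the sensors and the candidate sources by
$$\mathbf p_{i,l}=(-4^i,\ 2^{i+1}\mathbf e_l),\qquad \mathbf s_j=(4^j,\ 2^{j+1}\mathbf e_1),\qquad T_j=-4^j-2 .$$
Then $N=(n-1)H\le\bar M$. Also $\Delta\le4^{H+1}$, so $\log_2(4\Delta)\le\bar M$.

We first show that all these sources produce nearly the same data. With $L=4^i+4^j$,
$$\|\mathbf s_j-\mathbf p_{i,l}\|^2=(L+2)^2-4-8\cdot2^{i+j}\,\mathbf e_1^T\mathbf e_l .$$
Hence
$$\big|\|\mathbf s_j-\mathbf p_{i,l}\|+T_j-4^i\big|\le\frac{4+8\cdot2^{i+j}}{L+2}\le9\cdot2^{-|i-j|}.$$
Let $\boldsymbol\mu^0$ have the entries $\mu^0_{i,l}=4^i$, and let $\boldsymbol\mu^j$ be the mean of the data for source $j$. Summing the squares gives $\|\boldsymbol\mu^j-\boldsymbol\mu^0\|^2\le135n$.

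Next we bound the CRLB. The direction from $\mathbf p_{i,l}$ to $\mathbf s_j$ is that of $(1,2^{-j}\mathbf b)$, where
$$\mathbf b=\frac{2(\mathbf e_1-2^{i-j}\mathbf e_l)}{1+4^{i-j}} .$$
The choices $l=1$ and $i=j-1,j,j+1$ give $\mathbf b=\frac45\mathbf e_1,\ \mathbf 0,\ -\frac25\mathbf e_1$. The choices $l\ge2$ and $i=j$ give $\mathbf b=\mathbf e_1-\mathbf e_l$.

A function $c_0+c_1\|\mathbf b\|^2+\mathbf w^T\mathbf b$ that vanishes at the first three points has $c_0=c_1=w_1=0$. If it also vanishes at the others, then $\mathbf w=\mathbf 0$. Thus Lemma 3 applies, and there exist $j_0\ge2$ and $C_1$, depending only on $n$, such that
$$\mathrm{CRLB}(\mathbf s_j)\le C_1\sigma4^j,\qquad j_0\le j\le H-1 .$$

Take $\sigma^2=270n/\log H$, and let $\mathbb P_j$ correspond to the mean $\boldsymbol\mu^j$. Let $E_j$ be the set of outcomes in which some guess is within $4^j/2$ of $\mathbf s_j$. The corresponding balls are disjoint, so $\sum_j\mathbb P_0(E_j)\le\bar M^{1/4}$. Hence some $j\in[j_0,H-1]$ has $\mathbb P_0(E_j)\le\bar M^{1/4}/(H-j_0)$. By (9),
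$$\mathbb P_j(E_j)\le H^{1/4}\bar M^{1/8}(H-j_0)^{-1/2}\le C\bar M^{-1/8}.$$
Outside $E_j$, the error exceeds $4^j/2\ge\mathrm{CRLB}(\mathbf s_j)/(2C_1\sigma)$, which proves the claim.

*(iii)* For small $\nu>0$, take the sensors $\mathbf p_i=\big(-i,\ \nu\sqrt{(i+1)(i+2)}\big)$, $i=0,1,2$. Consider the sources
$$\mathbf s_a=(1,0),\qquad\mathbf s_b=(2,0),\qquad\mathbf s_c=\mathbf p_0+(0,\nu^2),$$
with emission times $-1$, $-2+\nu^2/2$ and $0$. The mean arrival times are $i+\nu^2(i+2)/2+O(\nu^4)$ for both $\mathbf s_a$ and $\mathbf s_b$, and $i+O(\nu^2)$ for $\mathbf s_c$.

Lemma 3 gives $\kappa(\mathbf s_a),\kappa(\mathbf s_b)=O(\nu^{-2})$, since the numbers $(i+2)/(i+1)$ are distinct. At $\mathbf s_c$, as $\nu\to0$,
$$\mathbf u_1-\mathbf u_0\to(1,-1),\qquad \frac{\mathbf u_2-\mathbf u_1}{\nu}\to\Big(0,\ \sqrt6-\frac{\sqrt2+\sqrt{12}}2\Big)\ne\mathbf 0 .$$
Thus $\kappa(\mathbf s_c)=O(\nu^{-1})$. Put $\sigma=\beta\nu^2$, where $\beta>0$ is fixed and so small that $A\cdot\mathrm{CRLB}\le0.1$ at $\mathbf s_a$ and $\mathbf s_b$. Then $\mathrm{CRLB}(\mathbf s_c)=O(\nu)$.

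Suppose that the root mean square error is at most $A\cdot\mathrm{CRLB}$ at all three sources. Let $E_a$, $E_b$ and $E_c$ be the sets of outcomes in which some guess is at distance less than $1/2$ from the respective source. By Markov's inequality,
$$\mathbb P_a(E_a)\ge0.96,\qquad\mathbb P_b(E_b)\ge0.96,\qquad\mathbb P_c(E_c)\ge1-O(\nu^2).$$
The total variation distance between $\mathbb P_a$ and $\mathbb P_b$ is $O(\nu^2)$, so $\mathbb P_a(E_b)\ge0.96-O(\nu^2)$. Applying (9) to the complement of $E_c$ gives $\mathbb P_a(E_c)\ge1-O(\nu)$. For small $\nu$, the three sets therefore intersect. This is impossible, because two guesses cannot meet three disjoint balls. □

**Remark 3.** For $N\ge2n+2$, almost every array determines every source uniquely from exact data [9]. Since item (i) holds on an open set of arrays, the second guess is needed even for such arrays.

## 6. Conclusion

The noise-free TDoA problem is known to be at most two-fold ambiguous when the sensors do not lie in a hyperplane. We proved a quantitative counterpart for all arrays and all known noise levels: the source lies near one of the two ends of the set that fits the data, on the scale set by the linearized model. For bounded noise, the loss is at most $105\sqrt n$. For Gaussian noise, in fixed dimension and at fixed confidence, its optimal worst-case order is $\sqrt{\log M}$. We did not determine the best constants or the best dependence on $n$, and we did not treat an unknown noise level.

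## Appendix A. Proof of Lemma 2

After squaring, the model differs from its linearization, up to residual terms, by one scalar that is common to all sensors. We cancel this scalar between $Y$ and $Z$. The hypothesis on $\varphi$ ensures that the remaining displacement is not small.

*Step 1: one event.* Fix a sensor, drop its index, and put $r=\|\mathbf p\|$ and $\mathbf u=-\mathbf p/r$. For an event $W=(\mathbf w,\xi,\theta)$, let
$$g=\mu(W)-\mu(S),\qquad L=\sqrt{\|\mathbf w\|^2+\xi^2},\qquad q=L^2-\theta^2 .$$
The distance from $(\mathbf w,\xi)$ to $(\mathbf p,0)$ equals $r-\theta+g$, and its square equals $r^2+2r\,\mathbf u^T\mathbf w+L^2$. Therefore
$$2r(\mathbf u^T\mathbf w+\theta)+q=g(2r+g)-2\theta g. \tag{A.1}$$
The triangle inequality gives $|g-\theta|\le L$ and
$$g\ge\|\mathbf w\|+\theta-2r. \tag{A.2}$$

If $q<0$, then $g$ has the sign of $\theta$ and $|g|\ge|\theta|-L$. In this case $0<-q=(|\theta|-L)(|\theta|+L)\le2\theta g$. Hence $|2\theta g+\min\{q,0\}|\le2|\theta g|$ in all cases. With $q^+=\max\{q,0\}$, we obtain from (A.1) that
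$$\Big|\mathbf u^T\mathbf w+\theta+\frac{q^+}{2r}\Big|\le|g|\Big(1+\frac{|g|}{2r}+\frac{|\theta|}{r}\Big). \tag{A.3}$$

*Step 2: cancellation.* The hypotheses are symmetric in $Y$ and $Z$, so we may assume that $q_Z^+\le q_Y^+$. Choose $\lambda\in[0,1]$ with $q_Z^+=\lambda q_Y^+$, and define
$$\mathbf v=\mathbf z-\lambda\mathbf y,\qquad\tau=\theta_Z-\lambda\theta_Y,\qquad m=\max\{\|\mathbf v\|,|\tau|\},\qquad\Theta=|\theta_Z|+\lambda|\theta_Y| .$$
None of these depends on the sensor. With $\eta=\max\{|g_Y|,|g_Z|\}$, inequality (A.3) yields
$$|\mathbf u^T\mathbf v+\tau|\le\eta\Big(2+\frac\eta r+\frac\Theta r\Big). \tag{A.4}$$
It suffices to show that $m>0$ and
$$|\mathbf u^T\mathbf v+\tau|\le14\,\eta\,m/h, \tag{A.5}$$
since dividing $(\mathbf v,\tau)$ by $m$ then gives (6). If $\eta\ge h/7$, then (A.5) follows from $|\mathbf u^T\mathbf v+\tau|\le2m$. In each case below, we bound $m$ from below and prove (A.5) for $\eta<h/7$.

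*Step 3: the case $\varphi=4T$.* Here $\theta_Y\theta_Z\le0$, so $\Theta=|\tau|\le m$ and $\lambda D\le4\Theta\le4m$. Thus $\|\mathbf z\|_\infty\le\|\mathbf v\|+\lambda D\le5m$ and $|\theta_Z|\le m$. It follows that $h\le5m$.

One of the two events, say $W$, has $\theta\ge0$. By (A.2), $\eta\ge h-2r$. If $\eta<h/7$, then $r>3h/7$, and (A.4) gives
$$|\mathbf u^T\mathbf v+\tau|\le\eta\Big(\frac73+\frac{7m}{3h}\Big)\le\eta\Big(\frac{35}3+\frac73\Big)\frac mh=14\,\eta\,\frac mh .$$

*Step 4: the case $\varphi=x_j$.* Here $y_jz_j\le0$, so $m\ge|z_j|+\lambda|y_j|\ge\lambda D$. Thus
$$\|\mathbf z\|_\infty\le\|\mathbf v\|+\lambda D\le2m,\qquad \Theta\le|\tau|+2\lambda|\theta_Y|\le m+\frac{\lambda D}2\le\frac{3m}2 .$$
It follows that $h\le2m$.

One of the two events, say $W$, has $|w_j|\ge D/2$. For this event $|\theta|\le D/4\le\|\mathbf w\|/2$, and hence $\|\mathbf w\|\ge h$. By (A.2), $\eta\ge h/2-2r$. If $\eta<h/7$, then $r>5h/28$, and (A.4) gives
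$$|\mathbf u^T\mathbf v+\tau|\le\eta\Big(\frac{14}5+\frac{42m}{5h}\Big)\le\eta\Big(\frac{28}5+\frac{42}5\Big)\frac mh=14\,\eta\,\frac mh .\qquad\square$$

## Appendix B. Proof of Proposition 2

In this appendix, $C$ denotes absolute constants. For a physical event $X=(\mathbf x,0,T_s+\theta)$, write
$$r_i=\|\mathbf x-\mathbf p_i\|,\qquad w_i=\|\mathbf s-\mathbf p_i\|-\theta,\qquad g_i=\mu_i(X)-\mu_i(S)=r_i-w_i .$$
Let $\mathcal G$ be the set of all the vectors $\mathbf g/\|\mathbf g\|$ with $\mathbf g\ne\mathbf 0$. Define its envelope $\mathbf E\in\mathbb R^N$ by $E_i=\sup_{\mathbf f\in\mathcal G}|f_i|$. The number $\|\mathbf E\|^2$ is a total sensitivity in the sense of Langberg and Schulman [19].

**Lemma B.** *It holds that $1\le\|\mathbf E\|\le CnM$.*

**Proof.** Clearly $1\le\|\mathbf E\|\le\sqrt N$, so it remains to show that $\|\mathbf E\|\le Cn\log_2(4\Delta)$. Scale the array so that the distances between sensors lie in $[1,\Delta]$. Label the sensors by increasing distance from $\mathbf s$, so that $w_1\le\dots\le w_N$ for every $\theta$.

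Fix $k\in\{2,4,8,\dots\}$ with $k<N$, and let $I=\{i:k<i\le\min\{2k,N\}\}$. Let $\mathbf c$ be the centroid of $\mathbf p_1,\dots,\mathbf p_k$, and put
$$a^2=\frac1k\sum_{j\le k}\|\mathbf p_j-\mathbf c\|^2\ge\frac{k-1}{2k}\ge\frac14,\qquad B^2=\frac1k\sum_{j\le k}r_j^2=\|\mathbf x-\mathbf c\|^2+a^2 .$$
Define also
$$\beta=\frac{\|\mathbf g\|}{\sqrt k},\qquad\omega_i=\|\mathbf p_i-\mathbf c\|+B+\beta,\qquad Q_i=r_i^2-w_i^2 .$$
We claim that, for all $i\in I$,
$$\frac{|Q_i|}{\omega_i}\le4|g_i|\qquad\text{and}\qquad|g_i|\le\max\Big\{3\beta,\ \frac{7|Q_i|}{\omega_i}\Big\}. \tag{B.1}$$

For the first inequality, note that $r_i\le\omega_i$. Averaging $|g_i|\le|g_j|+2\|\mathbf p_i-\mathbf p_j\|$ over $j\le k$ gives
$$|g_i|\le\beta+2\|\mathbf p_i-\mathbf c\|+2a\le2\omega_i .$$
Hence $|Q_i|=|g_i|\,|2r_i-g_i|\le4\omega_i|g_i|$.

For the second inequality, note that $0\le r_j\le w_i+|g_j|$ for all $j\le k$. This implies $w_i\ge-\beta$ and $B\le\max\{w_i,0\}+\beta\le w_i+2\beta$. Consequently,
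$$\omega_i\le r_i+2B+\beta\le2(r_i+w_i)+5\beta,\qquad|g_i|\le r_i+|w_i|\le r_i+w_i+2\beta .$$
If $|g_i|>3\beta$, then $r_i+w_i>\beta$, and so $\omega_i\le7(r_i+w_i)$. Since $Q_i=g_i(r_i+w_i)$, this proves (B.1).

Next, observe that
$$Q_i=\big(\|\mathbf x\|^2-\|\mathbf s\|^2-\theta^2\big)-2(\mathbf x-\mathbf s)^T\mathbf p_i+2\theta\|\mathbf s-\mathbf p_i\| .$$
Thus $(Q_i)_{i\in I}$ lies in a subspace of dimension at most $n+2$ that does not depend on $X$.

The weights $\omega_i$ do depend on $X$, but they have few possible shapes. Let $\Lambda=\{2^{l-1}:0\le l\le\lceil\log_2(2\Delta)\rceil\}$, and let $\lambda$ be the largest element of $\Lambda$ that does not exceed $B+\beta\ge1/2$. There exists $\zeta>0$ such that
$$\zeta(\|\mathbf p_i-\mathbf c\|+\lambda)\le\omega_i\le2\zeta(\|\mathbf p_i-\mathbf c\|+\lambda),\qquad i\in I .$$
Indeed, if $\lambda<\max\Lambda$, take $\zeta=1$. Otherwise $\|\mathbf p_i-\mathbf c\|\le\Delta\le\lambda$, and we take $\zeta=(B+\beta)/(2\lambda)$.

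Put $\phi_i=Q_i/\big(\zeta(\|\mathbf p_i-\mathbf c\|+\lambda)\big)$ for $i\in I$. By (B.1), $|Q_i|/\omega_i\le|\phi_i|\le8|g_i|$. The vector $\boldsymbol\phi$ lies in a subspace of $\mathbb R^I$ of dimension at most $n+2$ that depends on $X$ only through $\lambda$. If $\boldsymbol\Pi^\lambda$ is the orthogonal projector onto this subspace, then
$$\phi_i^2\le\Pi^\lambda_{ii}\|\boldsymbol\phi\|^2\le64\,\Pi^\lambda_{ii}\|\mathbf g\|^2 .$$
Using (B.1) again, we get
$$E_i^2\le\frac9k+49\cdot64\sum_{\lambda\in\Lambda}\Pi^\lambda_{ii},\qquad\text{and so}\qquad\sum_{i\in I}E_i^2\le9+C(n+2)|\Lambda| .$$
There are at most $\log_2N$ blocks $I$, and the first two sensors contribute at most $2$. A comparison of volumes gives $N\le(2\Delta+1)^n$. Therefore $\|\mathbf E\|^2\le Cn^2\log_2^2(4\Delta)$. □

**Proof of Proposition 2.** We use three standard facts.

(a) A family of sets with $k$ real parameters, in which membership is a fixed Boolean combination of two polynomial inequalities of degree at most two in the parameters, has VC dimension at most $Ck$ [20, Theorem 2.2].

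(b) Suppose that the subgraphs of a class $\mathcal G\subset\mathbb R^N$, viewed as functions on $\{1,\dots,N\}$, have VC dimension at most $V\ge1$, and that $\mathbf E$ is an envelope of the class. Then, for $0<\varepsilon<1$, the class is covered by $(2/\varepsilon)^{CV}$ Euclidean balls of radius $\varepsilon\|\mathbf E\|$ [21, Theorem 2.6.7].

(c) Let $\mathcal H$ be a subset of the unit ball with covering numbers $\mathcal N(\varepsilon)$. The expectation of $\sup_{\mathbf f\in\mathcal H}\mathbf f^T\boldsymbol\epsilon/\sigma$ is at most $C\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. The supremum exceeds its expectation by more than $\sqrt{2\log(1/\alpha)}$ with probability at most $\alpha$ [22, Chapters 5 and 13].

For $\nu>0$ and $b\in\mathbb R$, the inequality $g_i/\nu>b$ holds if and only if
$$w_i+b\nu<0\qquad\text{or}\qquad\|\mathbf x-\mathbf p_i\|^2>(w_i+b\nu)^2 .$$
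By (a), with the parameters $(\mathbf x,\theta,\nu)$, the subgraphs of $\mathcal G$ have VC dimension at most $Cn$. By (b), the set $\mathcal H=\mathcal G\cup(-\mathcal G)$ satisfies $\log\mathcal N(\varepsilon)\le Cn\log(2\|\mathbf E\|/\varepsilon)$ for $0<\varepsilon<1$.

By Lemma B, the expectation in (c) is then at most $C_0\sqrt{n\log(nM)}$ for an absolute constant $C_0\ge1$. The tail bound in (c) gives (7). □

## Appendix C. Proof of Theorem 2(ii)

By Gaussian concentration, $\|\boldsymbol\epsilon\|\le\sigma(\sqrt N+\gamma)\le2\sigma\gamma\sqrt N$ with probability at least $1-\alpha$. We assume that this bound and (7) both hold.

*Step 1: denoising.* Consider the comparisons
$$\mu_i(X)-t_i\ge k\sigma\gamma/\sqrt N,\qquad i=1,\dots,N,\quad k\in\mathbb Z,\quad|k|\le2N+1,$$
for physical events $X$. Each is decided by the signs of two polynomials of degree at most two in $(\mathbf x,T)$. For a fixed number of variables and a fixed degree, one can compute in polynomial time a point for every sign vector that a list of polynomials realizes [23, Chapter 13]. Let $\hat X$ have the smallest value of $G$ among these sample points.

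One of the sample points, say $X$, has the same sign vector as $S$. Then $|\mu_i(X)-\mu_i(S)|\le\sigma\gamma/\sqrt N$ for all $i$, so (7) gives
$$G(\hat X)\le G(X)\le G(S)+3\sigma^2\gamma^2 .$$
By (8), the vector $\hat{\mathbf t}=\boldsymbol\mu(\hat X)$ satisfies $\|\hat{\mathbf t}-\boldsymbol\mu(S)\|\le\delta$, where $\delta\equiv3\sigma\gamma$.

*Step 2: enumerating the reference.* Take each sensor $j$ and each $a=\hat t_j+k\delta/\sqrt N$ with $k\in\mathbb Z$ and $|k|\le\sqrt N$. Let $\mathbf t^{j,a}$ have the entry $a$ in position $j$ and the entries $\max\{\hat t_i,a\}$ elsewhere. This is the projection of $\hat{\mathbf t}$ onto the convex set
$$\mathcal C_{j,a}=\{\mathbf w\in\mathbb R^N:\ w_j=a,\ w_i\ge a\text{ for all }i\}.$$
Retain the pairs $(j,a)$ with $\|\mathbf t^{j,a}-\hat{\mathbf t}\|\le2\delta$. Let $\mathcal K$ be the union, over the retained pairs, of the sets $\mathcal K(\mathbf t^{j,a},2\delta)$ of Section 3, each formed with reference $j$. We return the output of Algorithm 1 for $\mathcal K$. It is determined by $O(nN^{5/2})$ SOCPs whose size depends only on $n$.

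*Step 3: accuracy.* Let $j$ be a sensor nearest to $\mathbf s$, and let $a$ be a grid value within $\delta/\sqrt N$ of $\mu_j(S)$. Shift the emission time of $S$ to obtain an event $S'$ with $\mu_j(S')=a$. Then $\boldsymbol\mu(S')\in\mathcal C_{j,a}$ and $\|\boldsymbol\mu(S')-\hat{\mathbf t}\|\le2\delta$.

Since $\mathbf t^{j,a}$ is the projection onto $\mathcal C_{j,a}$, the pair $(j,a)$ is retained and $\|\boldsymbol\mu(S')-\mathbf t^{j,a}\|\le2\delta$. By Lemma 1, $S'\in\mathcal K$, and every $X\in\mathcal K$ satisfies
$$\|\boldsymbol\mu(X)-\boldsymbol\mu(S')\|\le6\sqrt2\,\delta+2\delta+2\delta\le39\sigma\gamma .$$
The position of $S'$ is $\mathbf s$, so Proposition 1 and (3) complete the proof. □
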